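# A Short Proof of the Minimax Risk for Detecting the Number of Spikes in Large Wigner Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sankaranarayanan, Mukherjee and Mukherjee (2025) study tests of $k_0$ against $k_1$ spikes in a Gaussian Orthogonal Ensemble. Their main theorem concerns bounded $k_1$ and subcritical additional spikes. It states that no test is asymptotically powerful, and it gives the limiting risk of the likelihood ratio test. We give a short, self-contained proof, based on the fact that a matrix with two independent spikes carries almost no information about their overlap. The proof needs no cycle counting, steepest descent, cavity method or eigenvalue asymptotics. The first $k_0$ spikes may be subcritical, critical or supercritical. The printed risk statement needs two corrections, and we prove that both are necessary.

**Keywords:** Spiked Wigner matrices, Gaussian Orthogonal Ensemble, Likelihood ratio, Minimax testing, Gaussian interpolation

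## 1. Introduction

A finite rank perturbation of a Wigner matrix creates an outlying eigenvalue only when its strength exceeds one (Féral and Péché, 2007). Weaker spikes in unknown directions cannot be detected reliably (Montanari et al., 2015; Perry et al., 2018), and the best achievable error is determined by the limit law of the likelihood ratio. Sankaranarayanan, Mukherjee and Mukherjee (2025), cited below as SMM, ask for this error when $k_0$ stronger spikes are already present. This paper gives a simpler proof of their Theorem 1.

Limit laws of this kind have been obtained in three ways.

- **Contour integrals.** Steepest descent is combined with a central limit theorem for linear spectral statistics (Onatski et al., 2014; Baik and Lee, 2016; Johnstone and Onatski, 2018).
- **Graph expansions.** The likelihood ratio is approximated through sums over cycles, which are shown to be jointly normal (Aizenman et al., 1987; Banerjee and Ma, 2018; Choo et al., 2026). SMM take this route.
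- **Interpolation.** Stochastic calculus or Gaussian integration by parts reduces the problem to concentration of an overlap (Comets and Neveu, 1995; Guerra and Toninelli, 2002; Dey and Kang, 2026). For spiked matrices, El Alaoui et al. (2020) and Jung et al. (2020) obtain this concentration by the cavity method.

We take our differential equation from the third approach and replace its hard step, the concentration of the overlap, by a short symmetry argument. A Taylor expansion then removes the stronger spikes. Beyond routine facts about convergence, the tools are Jensen's inequality, the classical central limit theorem, Gaussian integration by parts and Cauchy's formula for Taylor coefficients. Several of the works above treat other priors or non-Gaussian noise. Our argument relies on the rotational invariance of the present problem.

Section 1.1 fixes notation and Section 1.2 describes the testing problem. Section 2 states the main theorem, and Section 3 supplements it with a test that does not use the true secondary strength. Section 4 lays out the argument and Section 5 discusses its scope. Complete proofs are in the appendices.

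### 1.1. Notation and terminology

On real symmetric $n\times n$ matrices we use the inner product $\langle A,B\rangle=\frac n2\operatorname{tr}(AB)$, extended bilinearly to complex multiples. The noise $W\sim\mathrm{GOE}(n)$ is the standard Gaussian vector of this space. Its density is proportional to $\exp(-\frac n4\operatorname{tr}W^2)$, as in the likelihood computations of SMM. All spikes are independent of $W$.

For vectors, $|a|=\max_i|a_i|$, $(a,b)$ denotes concatenation, and $\mathbf 1_k$ is the vector of $k$ ones. A *Haar spike of type* $a\in\mathbb R^p$ is a matrix $A=U\operatorname{diag}(a)U^\top$, where $U$ is a uniform orthonormal $p$-frame in $\mathbb R^n$. We write $\mathbb E_A$ for the average over $A$ alone and $\|\cdot\|_s$ for the $L^s$ norm of a random variable. Put

$$
e_A(x)=e^{\langle A,x\rangle-\frac12\langle A,A\rangle},\qquad Z_{ta}(x)=\mathbb E_A\,e_{tA}(x)\quad(t\in\mathbb C),\qquad K(a,b)=\prod_{i,j}(1-a_ib_j)^{-1/2}.
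$$

The last expression is used for $|a||b|<1$, with principal square roots.

Relative to the law of $W$, the matrix $W+A$ has density $e_A$ when $A$ is fixed, and density $Z_a$ when $A$ is a Haar spike of type $a$. Without an argument, $Z_a$ means $Z_a(W)$. We use the identities

$$
e_Ae_B=e^{\langle A,B\rangle}e_{A+B},\qquad e_A(x+B)=e^{\langle A,B\rangle}e_A(x),\qquad \mathbb E[e_A(W)e_B(W)]=e^{\langle A,B\rangle}. \tag{1}
$$

### 1.2. Setup and mathematical formalization

We observe $X=U\Lambda U^\top+W$, where the orthogonal matrix $U$ has an unknown law $f$. As in Section 2 of SMM, the diagonal matrix $\Lambda$ has $k_0\ge0$ *primary* entries equal to $\lambda_0$, has $k=k_1-k_0\ge1$ *secondary* entries equal to $\lambda_1$, and is otherwise zero. All strengths are bounded by a constant $\beta$. Since $k_1$ is bounded, we pass to subsequences and treat $k_0$ and $k_1$ as fixed. The problem is

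$$
H_0:\lambda_1=0\qquad\text{against}\qquad H_1:\lambda_1>\lambda .
$$

For a test $T$, let $\mathrm I(T;\lambda_0)$ and $\mathrm{II}(T;\lambda_0,\lambda_1)$ be the suprema over $f$ of its two error probabilities. The risk of SMM is

$$
\mathrm{Risk}_{n,\lambda}(T)=\sup_{0<\lambda_0<\beta}\mathrm I(T;\lambda_0)+\sup_{\lambda<\lambda_1<\lambda_0<\beta}\mathrm{II}(T;\lambda_0,\lambda_1).
$$

A sequence of tests is *asymptotically powerful* if this risk tends to zero.

Let $\mathbb P_{\lambda_0,\lambda_1}$ be the law of $X$ when $f$ is the Haar measure. For given strengths, the likelihood ratio, the associated test and its risk are

$$
L_n=\frac{d\mathbb P_{\lambda_0,\lambda_1}}{d\mathbb P_{\lambda_0,0}},\qquad T^{\mathrm{LR}}=\mathbb 1\{\log L_n\ge0\},\qquad R_n(\lambda_0,\lambda_1)=\mathrm I(T^{\mathrm{LR}};\lambda_0)+\mathrm{II}(T^{\mathrm{LR}};\lambda_0,\lambda_1).
$$

## 2. Lower Bounds: The Exact Risk in the Subcritical Regime

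The limiting error below is known for one spike against none (Baik and Lee, 2016; Johnstone and Onatski, 2018). Jung et al. (2020) obtain it for general ranks when all spikes have the same, sufficiently small, strength and a bounded product prior. Here the primary strength is arbitrary. For $0<\lambda<1$, define

$$
\tilde v=2\tilde\mu=\sum_{\ell\ge1}\frac{(k\lambda^\ell)^2}{2\ell}=\frac{k^2}{2}\log\frac1{1-\lambda^2},
$$

$$
r(\lambda)=2\Big(1-\Phi\big(\tilde\mu/\sqrt{\tilde v}\big)\Big)=\operatorname{erfc}\left(\frac{k_1-k_0}{4}\sqrt{\log\frac1{1-\lambda^2}}\right).
$$

**Theorem 1.** *Let $0<\lambda<\min(1,\beta)$.*

*(a) Every sequence of tests satisfies $\liminf_n\mathrm{Risk}_{n,\lambda}(T_n)\ge r(\lambda)>0$. In particular, none is asymptotically powerful.*

*(b) For all $n,\lambda_0,\lambda_1$, the likelihood ratio test minimizes $\mathrm I(T;\lambda_0)+\mathrm{II}(T;\lambda_0,\lambda_1)$. For $\lambda_1=\lambda$ and any sequence $\lambda_0=\lambda_0(n)\in(\lambda,\beta)$,*

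$$
\log L_n\xrightarrow{d}N(-\tilde\mu,\tilde v)\ \text{ under }\mathbb P_{\lambda_0,0},\qquad \log L_n\xrightarrow{d}N(\tilde\mu,\tilde v)\ \text{ under }\mathbb P_{\lambda_0,\lambda},
$$

*and $R_n(\lambda_0,\lambda)\to r(\lambda)$. Moreover,*

$$
\lim_{n\to\infty}\ \sup_{\lambda<\lambda_1<\lambda_0<\beta}R_n(\lambda_0,\lambda_1)=r(\lambda). \tag{2}
$$

**Remark.** Part (a) strengthens Theorem 1(a) of SMM. Their part (b) is false if read literally, and ours differs from it in two respects.

1. *The constants.* SMM print the upper bound $\operatorname{erfc}\big(\frac k4\sqrt{-\log(1-\lambda)}\big)$. This is strictly smaller than $r(\lambda)$, so by (a) no test meets it. The printed expression is correct, with equality, for spikes of size $\sqrt\lambda$, which is the convention of Chung and Lee (2019). Likewise, $\tilde\mu$ and $\tilde v$ keep their meaning as the parameters of the limit law of $\log L_n$, but the values above replace the printed series.

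2. *The primary strength.* The test $T^{\mathrm{LR}}$ depends on the strengths, and (2) evaluates it at the strengths that define it. Section 3 removes the need to know $\lambda_1$. Knowledge of $\lambda_0$ cannot be removed. For $k_0\ge1$ and small $\lambda$, every sequence of tests has $\liminf_n\mathrm{Risk}_{n,\lambda}>r(\lambda)$, as Appendix E shows.

## 3. Upper Bounds: One Test for All Secondary Strengths

The supremum over $\lambda_1$ includes critical and supercritical alternatives. A single test handles all of them. In this section $T^{\mathrm{LR}}$ is the likelihood ratio test for the pair $(\lambda_0,\lambda)$.

**Theorem 2.** *In the setting of Theorem 1, there are tests $T_n^*$, not depending on $\lambda_1$, such that $\mathbb P_{\lambda_0,0}(T_n^*\ne T^{\mathrm{LR}})\to0$ and*

$$
\mathrm I(T_n^*;\lambda_0)+\sup_{\lambda\le\lambda_1\le\beta}\mathrm{II}(T_n^*;\lambda_0,\lambda_1)\to r(\lambda).
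$$

*If $k_0=0$, one may take $T_n^*=T^{\mathrm{LR}}$, and $\mathrm{Risk}_{n,\lambda}(T^{\mathrm{LR}})\to r(\lambda)$.*

Theorem 2 is not used in the proof of Theorem 1.

## 4. Ideas of Proofs of Main Results

### 4.1. The case without primary spikes

We begin with a second moment computation, which is standard in rank one (Montanari et al., 2015; Perry et al., 2018).

**Lemma 3 (Overlaps).**

*(i) If $A,B$ are independent Haar spikes of types $a\in\mathbb R^p$, $b\in\mathbb R^q$ with $|a||b|<1$, then $\mathbb Ee^{|\langle A,B\rangle|}\le(1-|a||b|)^{-pq/2}$.*

*(ii) If $U,U',V$ are independent uniform frames with fixed numbers of columns, the entries of $\sqrt n\,U^\top V$, $\sqrt n\,U'^\top V$ and $\sqrt n\,U^\top U'$ converge jointly in law to independent standard normals.*

*(iii) If $a_n\to a$, $b_n\to b$ and $|a||b|<1$, then $\mathbb E[Z_{a_n}Z_{b_n}]\to K(a,b)$. In particular, $\|Z_{a_n}-Z_a\|_2\to0$ when $|a|<1$.*

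The overlap of two spikes affects the law of $W+A+A'$ only through the eigenvalues of $A+A'$. These eigenvalues barely move, and by (iii) a small move cannot be detected. This gives the key lemma.

**Lemma 4 (Decoupling).** *Let $A,A'$ be independent Haar spikes of type $a$, with $|a|<1$. Let $w_n$ be a uniformly integrable sequence of functions of $\langle A,A'\rangle$ with $\mathbb Ew_n=0$. Then*

$$
\big\|\mathbb E_{A,A'}[w_n\,e_{A+A'}(W)]\big\|_1\to0 .
$$

Weighting an overlap by the squared partition function, so that it becomes an explicit two-replica average, goes back to Comets and Neveu (1995). Rewriting that average through the spectrum of $A+A'$ is the product formula for spherical integrals. Du and Huang (2026, Lemma 2.1) use this rewriting in rank one at criticality. Our observation is that, below criticality, Lemma 3(iii) then finishes the argument.

With Lemma 4, the derivative in $t$ of $\mathbb EZ_{\sqrt t a}^{\,z}$ satisfies a linear differential equation up to a vanishing error. We work on the line $\operatorname{Re}z=2$. There $|Z^{z-2}|=1$, so no lower tail estimate for $Z$ is needed.

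**Proposition 1.** *If $|a|<1$, then $\log Z_a\xrightarrow{d}N(-v/2,v)$, where $v=\log K(a,a)$.*

### 4.2. Removing the primary spikes

For small $t$, adding a Haar spike of type $b$ to $W$ multiplies $Z_{ta}$ by approximately the constant $K(ta,b)$, however strong the spike is. This is a version of the multiplicativity of spherical integrals studied by Guionnet and Maïda (2005). Hence every Taylor coefficient of $t\mapsto Z_{ta}(W)$ can be recovered from the spiked matrix. Finitely many coefficients approximate $Z_a(W)$. Their sum is the low-degree likelihood ratio (see Kunisky et al., 2019).

**Lemma 5 (Taylor coefficients).** *Fix $a\in\mathbb R^k$. Let $b\in\mathbb R^{k_0}$ and $a'\in\mathbb R^k$ vary boundedly with $n$, and let $C$ be a Haar spike of type $(b,a')$. Define $g_j$ and $h_j$ by the expansions at $t=0$*

$$
\frac{Z_{ta}(x)}{K(ta,b)}=\sum_{j\ge0}g_j(x)\,t^j,\qquad K(ta,a')\,Z_{ta}(W)=\sum_{j\ge0}h_j\,t^j .
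$$

*(i) For each $j$, $\|g_j(W+C)-h_j\|_2\to0$.*

*(ii) If $0<\tau|a|\max(1,|a'|)\le\eta<1$, the second expansion is valid at $t=\tau$, and $\tau^j\|h_j\|_2\le(1-\sqrt\eta)^{-k^2}\eta^{j/2}$.*

Theorem 1 needs only the case $a'=0$, which gives the following.

**Proposition 2.** *Let $|a|<1$, let $b$ vary boundedly with $n$, and let $B$ be a Haar spike of type $b$. Then $L_n=Z_{(b,a)}/Z_b$ satisfies*

$$
\|L_n(W+B)-Z_a(W)\|_2\to0 .
$$

Theorem 1 follows from the two propositions and the Neyman–Pearson lemma.

## 5. Discussion

Propositions 1 and 2 allow unequal spikes. For given secondary strengths $a_1,\dots,a_k\in(0,1)$, the limit laws in Theorem 1(b) therefore hold with $\tilde v=2\tilde\mu=-\frac12\sum_{i,j}\log(1-a_ia_j)$, whatever the bounded primary strengths are.

We leave two questions open for $k_0\ge1$. One is the exact minimax risk when $\lambda_0$ is unknown. The other is whether the unmodified test $T^{\mathrm{LR}}$ can replace $T_n^*$ against critical and supercritical secondary spikes.

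## Appendix A. Proof of Lemmas

### A.1. Overlaps (Lemma 3)

Let $G$ be an $n\times p$ standard Gaussian matrix, and write $G=US$ with $S=(G^\top G)^{1/2}$. By rotational invariance, $U$ is a uniform frame independent of $S$. Since $\mathbb ES^2=nI$, we have $\mathbb E[GG^\top\mid U]=nUU^\top$.

(i) Let $U$ and $V$ be the frames of $A$ and $B$. Then

$$
\langle A,B\rangle=\frac12\sum_{i,j}a_ib_j\,(\sqrt n\,U^\top V)_{ij}^2, \tag{3}
$$

so

$$
|\langle A,B\rangle|\le\tfrac12|a||b|\,n\|U^\top V\|_F^2=\tfrac12|a||b|\;\mathbb E\big[\|G^\top V\|_F^2\mid U,V\big].
$$

Now apply Jensen's inequality and use $\|G^\top V\|_F^2\sim\chi^2_{pq}$.

(ii) Represent $U,U',V$ in this way by independent Gaussian matrices $G,G',H$. The entries of $G^\top H$, $G'^\top H$ and $G^\top G'$ together form a sum of $n$ i.i.d. centered vectors with identity covariance. The claim follows from the central limit theorem, because $S/\sqrt n\to I$ in probability for each of the three matrices.

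(iii) By (1), $\mathbb E[Z_{a_n}Z_{b_n}]=\mathbb Ee^{\langle A,B\rangle}$ for independent Haar spikes of types $a_n,b_n$. By (ii) and (3), $\langle A,B\rangle$ converges in law to $\frac12\sum a_ib_j\zeta_{ij}^2$, with independent standard normals $\zeta_{ij}$. The exponential of this limit has mean $K(a,b)$. Part (i), applied to $(1+\epsilon)a_n$ with $\epsilon$ small, gives uniform integrability. The last assertion follows by expanding the square. ∎

### A.2. Decoupling (Lemma 4)

Let $U,U'$ be the frames of $A,A'$, and let $\Gamma$ be the Gram matrix of the columns of $[U\;U']$. The nonzero eigenvalues of $A+A'$ are those of $\Gamma^{1/2}\operatorname{diag}(a,a)\Gamma^{1/2}$. By Lemma 3(ii), $\Gamma\to I$ in probability. Hence the vector $c$ of eigenvalues of the latter matrix, suitably ordered, tends to $(a,a)$ in probability.

Conjugating $A$ and $A'$ by the same independent Haar orthogonal matrix changes neither their joint law nor $w_n$. Averaging over this matrix turns $e_{A+A'}$ into $Z_c$. Since $\mathbb Ew_n=0$,

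$$
\mathbb E_{A,A'}[w_n\,e_{A+A'}(W)]=\mathbb E_{A,A'}\big[w_n\,(Z_c-Z_{(a,a)})\big].
$$

The $L^1$ norm of this is at most $\mathbb E[|w_n|\,\epsilon_n(c)]$, where $\epsilon_n(c)=\mathbb E_W|Z_c-Z_{(a,a)}|\le2$. By Lemma 3(iii), $\epsilon_n(c_n)\to0$ for every deterministic sequence $c_n\to(a,a)$. Thus $\epsilon_n(c)\to0$ in probability, and uniform integrability of $w_n$ finishes the proof. ∎

### A.3. Taylor coefficients (Lemma 5)

Let $A,A'$ be Haar spikes of type $a$, independent of each other and of $C$.

(i) Passing to subsequences, we may assume that $c=(b,a')$ converges. Put $F(A)=e^{t\langle A,C\rangle}-K(ta,c)$. By (1),

$$
\Delta(t):=Z_{ta}(W+C)-K(ta,c)Z_{ta}(W)=\mathbb E_A[F(A)\,e_{tA}(W)],
$$

$$
\|\Delta(t)\|_2^2=\mathbb E\Big[F(A)\,\overline{F(A')}\,e^{|t|^2\langle A,A'\rangle}\Big].
$$

Fix $\delta>0$ with $\delta|a||c|\le\frac18$ for all $n$ and $\delta^2|a|^2\le\frac18$. By Lemma 3(i), each of the three factors is bounded in $L^4$, uniformly in $n$ and in $|t|=\delta$. Their product is therefore uniformly integrable.

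By Lemma 3(ii) and (3), the factors converge jointly in law to independent variables, and the first limit has mean zero. So $\|\Delta(t)\|_2\to0$ boundedly on the circle $|t|=\delta$.

Since $K(ta,c)=K(ta,b)K(ta,a')$, Cauchy's formula gives

$$
g_j(W+C)-h_j=\frac1{2\pi i}\oint_{|t|=\delta}\frac{\Delta(t)}{K(ta,b)}\,\frac{dt}{t^{j+1}},
$$

which tends to zero in $L^2$.

(ii) The function $K(ta,a')Z_{ta}(W)$ is holomorphic in a neighborhood of the disc $|t|\le\tau/\sqrt\eta$. On that disc,

$$
|K(ta,a')|\le(1-\sqrt\eta)^{-k^2/2},\qquad \|Z_{ta}\|_2^2=\mathbb Ee^{|t|^2\langle A,A'\rangle}\le(1-\eta)^{-k^2/2},
$$

where the last step is Lemma 3(i). Cauchy's formula on the boundary circle gives the bound. ∎

## Appendix B. Proof of Theorem 1

**Optimality.** The law of $W$ is invariant under orthogonal conjugation. A test with the same invariance, such as $T^{\mathrm{LR}}$, therefore has the same errors for every $f$. The worst-case errors of any test are at least its errors under the Haar measure. By the Neyman–Pearson lemma, $T^{\mathrm{LR}}$ minimizes $\mathrm I+\mathrm{II}$, and

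$$
R_n(\lambda_0,\lambda_1)=1-d_{\mathrm{TV}}(\mathbb P_{\lambda_0,0},\mathbb P_{\lambda_0,\lambda_1}). \tag{4}
$$

**Limit laws.** Take $a=\lambda\mathbf 1_k$ and $b=\lambda_0\mathbf 1_{k_0}$, so that $\log K(a,a)=\tilde v$. Propositions 1 and 2 show that, under $\mathbb P_{\lambda_0,0}$, $\log L_n$ converges in law to $\xi\sim N(-\tilde v/2,\tilde v)$. For continuous compactly supported $\varphi$,

$$
\mathbb E_{\lambda_0,\lambda}\,\varphi(\log L_n)=\mathbb E_{\lambda_0,0}[L_n\,\varphi(\log L_n)]\to\mathbb E[e^\xi\varphi(\xi)]=\mathbb E\varphi(\xi+\tilde v).
$$

This is the limit under the alternative. Each error of $T^{\mathrm{LR}}$ thus tends to $r(\lambda)/2$. As the sequence $\lambda_0(n)$ was arbitrary, $R_n(\lambda_0,\lambda)\to r(\lambda)$ uniformly over $\lambda_0\in(\lambda,\beta)$.

**The supremum.** Let $\lambda<\lambda_1<\lambda_0<\beta$ and $\rho=\lambda/\lambda_1$. Replacing $X$ by $\rho X+\sqrt{1-\rho^2}\,W'$, with an independent GOE matrix $W'$, multiplies all strengths by $\rho$. This operation cannot increase total variation. By (4), $R_n(\lambda_0,\lambda_1)\le R_n(\rho\lambda_0,\lambda)$, and $\rho\lambda_0\in(\lambda,\beta)$. This gives the upper bound in (2). The lower bound follows by letting $\lambda_1\downarrow\lambda$ in (4) for fixed $n$. Part (b) is proved.

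Finally, optimality shows that $\mathrm{Risk}_{n,\lambda}(T)$ is at least the supremum in (2) for every test $T$. This proves (a). ∎

## Appendix C. Proof of Propositions 1 and 2

### C.1. Proof of Proposition 1

Let $A,A'$ be independent Haar spikes of type $a$, and let $Q=\langle A,A'\rangle$. For $0\le t\le1$, set

$$
Y_t=Z_{\sqrt t a},\qquad m(t)=\mathbb EY_t^2=\mathbb Ee^{tQ},\qquad w_t=\Big(Q-\frac{m'(t)}{m(t)}\Big)e^{tQ}.
$$

We have $m(t)\ge(\mathbb EY_t)^2=1$ and $\mathbb Ew_t=0$. By Lemma 3(i), $\mathbb Ee^{(1+\epsilon)|Q|}$ is bounded in $n$ for some $\epsilon>0$. Hence $m$ and $m'$ are bounded, and $w_t$ is uniformly integrable, uniformly in $n$ and $t$.

Put $D_t=\mathbb E_{A,A'}[w_t\,e_{\sqrt t(A+A')}(W)]$. Lemma 4, applied to the type $\sqrt t\,a$, gives $\|D_t\|_1\to0$ for each $t>0$. Since $\|D_t\|_1\le\mathbb E|w_t|$, it follows that

$$
\int_0^1\|D_t\|_1\,dt\to0 . \tag{5}
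$$

Fix $z$ with $\operatorname{Re}z=2$, and let $\gamma=z(z-1)/2$. For $t>0$,

$$
\begin{aligned}
\frac d{dt}\mathbb EY_t^z
&=\frac z2\,\mathbb E\Big[Y_t^{z-1}\big(t^{-1/2}\langle A,W\rangle-\langle A,A\rangle\big)\,e_{\sqrt tA}(W)\Big]\\
&=\gamma\,\mathbb E\Big[Y_t^{z-2}\,Q\;e_{\sqrt tA}(W)\,e_{\sqrt tA'}(W)\Big]\\
&=\gamma\,\frac{m'(t)}{m(t)}\,\mathbb EY_t^z+\gamma\,\mathbb E[Y_t^{z-2}D_t].
\end{aligned}
$$

The second line is Gaussian integration by parts in the direction $A$. Differentiating $e_{\sqrt tA}$ cancels the term $\langle A,A\rangle$, and differentiating $Y_t^{z-1}$ gives what remains. The third line uses the first identity in (1). For fixed $n$, the function $Y_t$, its reciprocal and its derivatives grow at most exponentially in $W$, which justifies these operations.

Multiply by $m(t)^{-\gamma}$, which is bounded, and integrate over $[0,1]$. Since $Y_0=m(0)=1$ and $|Y_t^{z-2}|=1$, (5) gives $m(1)^{-\gamma}\,\mathbb EZ_a^z\to1$. By Lemma 3(iii), $m(1)\to e^v$. Therefore

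$$
\mathbb EZ_a^z\to e^{z(z-1)v/2}=\mathbb Ee^{z\xi},\qquad \xi\sim N(-v/2,v),\quad\operatorname{Re}z=2 .
$$

By Lévy's continuity theorem, the finite measures $e^{2y}\,\mathbb P(\log Z_a\in dy)$ converge weakly to $e^{2y}\,\mathbb P(\xi\in dy)$. Integrating $e^{-2y}\varphi(y)$ gives $\mathbb E\varphi(\log Z_a)\to\mathbb E\varphi(\xi)$ for every continuous compactly supported $\varphi$. The limit is a probability law, so this is convergence in distribution. ∎

### C.2. Proof of Proposition 2

Let $X=W+B$, and let $V$ be the frame of $B$. Given $V$, let $A^\perp$ be a Haar spike of type $a$ in the orthogonal complement of the columns of $V$. Then $B+A^\perp$ is a Haar spike of type $(b,a)$.

Put $Z^\perp=\mathbb E[e_{A^\perp}(W)\mid V,W]$. For bounded $\varphi$ we have $\mathbb E\varphi(W+B+A^\perp)=\mathbb E[\varphi(X)Z^\perp]$. Hence

$$
L_n(X)=\mathbb E[Z^\perp\mid X]. \tag{6}
$$

We first show that $\|Z^\perp-Z_a\|_2\to0$. Unconditionally, $A^\perp$ is a Haar spike of type $a$. So (1) gives $\mathbb E[Z^\perp Z_a]=\mathbb EZ_a^2$, which tends to $K(a,a)$. Also by (1), $\mathbb E(Z^\perp)^2$ is the expectation in Lemma 3(iii) in dimension $n-k_0$, for the types $a$ and $\frac n{n-k_0}a$. It too tends to $K(a,a)$. Expanding the square proves the claim.

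Next let $S_d=\sum_{j\le d}g_j(X)$. Lemma 5 with $a'=0$ and $\tau=1$ gives

$$
\lim_{d\to\infty}\limsup_{n\to\infty}\|S_d-Z_a\|_2=0 . \tag{7}
$$

By (6), $L_n(X)$ is the best $L^2$ approximation of $Z^\perp$ by a function of $X$. Thus

$$
\|L_n(X)-Z_a\|_2\le\|S_d-Z_a\|_2+2\|Z^\perp-Z_a\|_2 .
$$

Let $n\to\infty$ and then $d\to\infty$. ∎

## Appendix D. Proof of Theorem 2

Take $a=\lambda\mathbf 1_k$ and $b=\lambda_0\mathbf 1_{k_0}$. The lower bound is contained in Theorem 1.

If $k_0=0$, then $L_n=Z_a$. This function is increasing in the Loewner order, because a spike of type $a$ is positive semidefinite. The type II error is therefore largest at $\lambda_1=\lambda$, and Theorem 1 gives the result.

In general, for $M>1$ and $d\ge1$, let $T_{M,d}$ reject when

$$
\sum_{j\le d}g_j(X)\ge1\qquad\text{or}\qquad\sum_{j\le d}|g_j(X)|\ge M .
$$

This test is invariant under conjugation, so we may take $f$ to be the Haar measure.

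**Under the null.** By Lemma 5 with $a'=0$ and $\tau=1$, $\limsup_n\mathbb E\sum_{j\le d}|g_j(X)|$ is bounded independently of $d$. The second event thus has limiting probability $O(1/M)$. The limit law of $L_n$ has no atom at $1$. Together with (7) and Proposition 2, this gives

$$
\limsup_{d\to\infty}\limsup_{n\to\infty}\mathbb P_{\lambda_0,0}(T_{M,d}\ne T^{\mathrm{LR}})=O(1/M). \tag{8}
$$

**Under the alternative.** Take any sequence $\lambda_1=\lambda_1(n)\in[\lambda,\beta]$, and set

$$
a'=\lambda_1\mathbf 1_k,\qquad \tau=\min\Big\{1,\frac{1-M^{-4/k^2}}{\lambda\lambda_1}\Big\},\qquad \eta=\max\{\lambda,\,1-M^{-4/k^2}\}.
$$

Lemma 5 gives

$$
\limsup_{n\to\infty}\Big\|\sum_{j\le d}g_j(X)\tau^j-K(\tau a,a')Z_{\tau a}\Big\|_2\le(1-\sqrt\eta)^{-k^2}\sum_{j>d}\eta^{j/2}.
$$

The right side does not depend on the sequence and vanishes as $d\to\infty$. Pass to a subsequence along which $\tau$ converges and one of the following cases always holds.

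- **Case $\tau=1$.** Here $K(a,a')\ge e^{\tilde v}$, and acceptance implies $\sum_{j\le d}g_j(X)<1$. By Proposition 1, the limiting acceptance probability is at most $\lim_n\mathbb P(e^{\tilde v}Z_a\le1)=r(\lambda)/2$, plus a term that vanishes as $d\to\infty$.

- **Case $\tau<1$.** Here $K(\tau a,a')=M^2$, and acceptance implies $\sum_{j\le d}g_j(X)\tau^j<M$. The limiting acceptance probability is at most $\limsup_n\mathbb P(Z_{\tau a}\le2/M)$, plus a term that vanishes as $d\to\infty$. By Lemma 3(iii) and Proposition 1, $\log Z_{\tau a}$ tends to $N(-v/2,v)$ for some $v\le\tilde v$. The probability is therefore below $r(\lambda)/2$ once $M$ exceeds a constant depending only on $\tilde v$.

Consequently, for all large $M$,

$$
\limsup_{d\to\infty}\limsup_{n\to\infty}\sup_{\lambda\le\lambda_1\le\beta}\mathrm{II}(T_{M,d};\lambda_0,\lambda_1)\le r(\lambda)/2 . \tag{9}
$$

The type I error of $T^{\mathrm{LR}}$ tends to $r(\lambda)/2$. By (8), (9) and a diagonal argument, $T_n^*=T_{M_n,d_n}$ has the required properties for suitable $M_n,d_n\to\infty$. ∎

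## Appendix E. Proof of the Remark on Unknown Primary Strength

Let $k_0\ge1$, and let $\lambda$ be so small that $k_1\lambda/k_0<\min(1,\beta)$. The type $c=(k_1\lambda/k_0)\mathbf 1_{k_0}$ belongs to the null in $\mathrm{Risk}_{n,\lambda}$. The type $c'=\lambda\mathbf 1_{k_1}$ is a limit of types in the alternative. Hence every test satisfies

$$
\mathrm{Risk}_{n,\lambda}(T)\ge1-\tfrac12\|Z_c-Z_{c'}\|_1\ge1-\tfrac12\|Z_c-Z_{c'}\|_2 .
$$

By Lemma 3(iii),

$$
\|Z_c-Z_{c'}\|_2^2\to K(c,c)-2K(c,c')+K(c',c').
$$

Both $c$ and $c'$ have coordinate sum $k_1\lambda$. Each of the three values of $K$ therefore equals $1+\frac12k_1^2\lambda^2+O(\lambda^4)$ as $\lambda\to0$. It follows that

$$
\liminf_{n\to\infty}\ \inf_T\mathrm{Risk}_{n,\lambda}(T)\ge1-O(\lambda^2).
$$

On the other hand, $r(\lambda)=1-\frac{k\lambda}{2\sqrt\pi}+O(\lambda^3)$, which is strictly smaller for small $\lambda$. ∎
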